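# Online Control with Multiple Frequencies: Near-Minimax Regret for Known Dynamics and Adversarial Bandit Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

When actuators are updated at different frequencies, the joint action can be changed freely only once per hyperperiod, or never. We determine what this costs a learner. We consider finite factored-action MDPs with known dynamics that restart with probability $1-\gamma$ at each transition. Rewards are chosen by an oblivious adversary and observed through bandit feedback, and the comparator class $\Pi$ is finite and contains the constant policies. We give an explicit rate $\mathcal R$, expressed through the beat frequencies of groups of actuators. For all periods, action-set sizes and horizons $T$, the minimax regret lies between $\mathcal R/\log(2+T)$ and $\mathcal R\sqrt{|\mathcal S|\log|\Pi|}/(1-\gamma)$, up to constants depending only on the number $m$ of actuators. Our algorithm Gibbs-samples exponential weights whenever a group of clocks nearly coincides. With $K$ values per actuator and pairwise coprime periods of product $L$, the rate is eventually $\sqrt{T\max\{K^mc_{\min},KL\}}$. For almost all real periods it instead passes through $m$ power laws, with exponents $\frac12,\frac35,\frac58,\dots,\frac{2m-1}{3m-1}$, up to factors $T^\varepsilon$.

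## 1 Introduction

The actuators of a controlled system often run on separate clocks. Lee, Lee and Kim [1] modeled this by a factored-action MDP in which action variable $i$ persists for $c_i$ steps. They showed that some optimal policy is periodic with period $L=\operatorname{lcm}(c_1,\dots,c_m)$, and they designed a policy iteration method and an actor-critic method around this fact. Their guarantees concern planning. They leave open how much the frequencies slow down *learning*, and whether $L$ is the right measure of that difficulty.

A learner must compare joint actions, but it can move between them only as the clocks permit. On the way it plays mixtures of the old and new actions, and these may be poor. Existing tools offer two responses in the single-state case, ignoring logarithms:

- Changing the action only at multiples of $L$ gives regret $\sqrt{|\mathcal A|LT}$ [2].
- Charging every change a switching cost $c_{\max}$ gives regret $(|\mathcal A|c_{\max}T^2)^{1/3}$ [3].

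Both can be polynomially suboptimal. Clocks nearly coincide much more often than they coincide, and moving only some actuators already yields information.

We account for both effects in online MDPs with known dynamics, restarts and adversarial bandit rewards. We define a rate $\mathcal R$ for every choice of periods, action-set sizes and horizon. Theorem 1 gives an algorithm that attains it, and Theorem 2 shows that no algorithm does better. The ratio between the bounds depends only on $m$, $|\mathcal S|$, $\gamma$, $\log|\Pi|$ and $\log T$, and does not involve the periods.

The main algorithmic difficulty is that the groups worth moving at different time scales need not be nested, so tree-based methods for movement costs [4, 5] do not directly apply. We use a Gibbs sampler with arbitrary groups. The second moment of its loss estimator is bounded by traces of products of projections, and each trace is at most the smallest rank in its product. A lattice argument then schedules the moves. For the lower bound, we place the multi-scale random walk of Dekel et al. [6] on a code adapted to the clocks.

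## 2 Preliminaries

**Factored-action MDP.** The state space $\mathcal S$ is finite, and $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_m$ with $2\le K_i=|\mathcal A_i|<\infty$. The initial state is drawn from $\nu$. At a transition from $(s,a)$, the next state is drawn from
$$\gamma P(\cdot\mid s,a)+(1-\gamma)\nu,\qquad \gamma\in[0,1).$$
Thus $1-\gamma$ is a restart probability. A restart resets neither the clocks nor the held actions.

**Action persistence.** Fix $c\in[1,\infty)^m$ and $T>0$. The *ticks* of actuator $i$ are $0,c_i,2c_i,\dots$. An action path is *$c$-persistent* if it is right-continuous and coordinate $i$ changes only at ticks of $i$. All results hold under either of two conventions.

- In *discrete time*, as in [1], $c$ and $T$ are integral, transitions occur at $1,2,\dots$, and rewards are constant on unit intervals.
- In *continuous time*, $c$ and $T$ are real, and transitions occur at the points of a rate-one Poisson process.

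A transition at time $t$ uses the action held just before $t$ and precedes any decision made at $t$.

A *policy* $\pi$ chooses a $c$-persistent path using the time, the history of transitions, states and actions, and a random seed. This includes the periodic policies of [1]. We write $x_t^\pi=(s_t^\pi,a_t^\pi)$ for its trajectory.

**Regret.** An adversary fixes a measurable reward $r_t(s,a)\in[0,1]$ in advance. The *agent* knows the dynamics, $c$, $T$ and a finite policy class $\Pi$ with $|\Pi|\ge2$. It acts like a policy, but it also sees the past rewards along its own trajectory $x_t$. The minimax regret is
$$\mathrm{Reg}^*=\inf_{\text{agent}}\ \sup_r\ \max_{\pi\in\Pi}\ \mathbb E\int_0^T\big(r_t(x_t^\pi)-r_t(x_t)\big)\,dt .$$
Throughout, $C_m$ denotes a constant depending only on $m$, which may change between occurrences.

## 3 Beats and the Regret Rate

For $k\in\mathbb R^m$, define the *beat frequency* and the *height*
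$$\beta(k)=\Big|\sum_i \frac{k_i}{c_i}\Big|,\qquad h(k)=\sum_i\frac{|k_i|}{c_i}.$$
For a group $G\subseteq[m]$, let $\mathbb Z^G$ be the integer vectors supported on $G$. Let $K_{-G}=\prod_{i\notin G}K_i$, the number of classes of joint actions that moving $G$ cannot connect. The set of *levels* is $\mathcal N=\{K_{-G}:G\subsetneq[m]\}$.

**Definition 1.** For $N\ge1$ and $\beta(k)>0$, let
$$\rho_N(k)=\min\left\{T,\ \Big(\frac{NT}{\beta(k)}\Big)^{1/2},\ \Big(\frac{NT^2\min\{1,T\beta(k)\}}{h(k)}\Big)^{1/3}\right\}.\tag{1}$$
The *rate* is
$$\mathcal R=\max_{N\in\mathcal N}\ \ \min_{G:\,K_{-G}<N}\ \ \max_{k\in\mathbb Z^G:\,\beta(k)>0}\ \rho_N(k).\tag{2}$$

The inner maximum is attained, since $\rho_N(k)\to0$ as $h(k)\to\infty$. For a unit vector $e_i$, the third term in (1) is at least the smaller of the first two, so
$$\rho_N(e_i)=\min\{T,\sqrt{Nc_iT}\}.\tag{3}$$

To interpret (2), suppose the agent compares $N$ alternatives by moving a group $G$ every $B$ time units, at moments when the ticks of $G$ lie within $\delta$ of each other. One expects regret $\sqrt{NBT}+T\delta/B$. Both terms equal $R$ when
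$$B=\frac{R^2}{NT},\qquad \delta=\frac{R^3}{NT^2}.\tag{4}$$
At such a moment $t$, the number $t\beta(k)$ must lie within $\delta h(k)$ of an integer for every $k\in\mathbb Z^G$. A slow beat of small height therefore obstructs the plan, and $\rho_N(k)$ measures the obstruction. In (2), each level uses the least obstructed group that is large enough, and the hardest level determines the rate.

## 4 Action-Persistent Exp4

Our algorithm, AP-Exp4, builds on Exp4 [2]. Pseudo-code is in Appendix D.

**Shared noise.** We represent each transition by a random table $F:\mathcal S\times\mathcal A\to\mathcal S$ and a flag. With probability $1-\gamma$ the transition is flagged as a restart, and $F$ is constant with value drawn from $\nu$. Otherwise the entries $F(s,a)\sim P(\cdot\mid s,a)$ are independent.

On observing a real transition $(s,a)\to s'$, the agent draws the table and flag conditionally on $F(s,a)=s'$. Given the past, they then have exactly the law above. Let $\omega$ collect the initial state, the transition times, the tables, the flags and one seed per policy. We may thus regard $\omega$ as drawn in advance, independently of the agent's other random draws. It determines every $x_t^\pi$, and the agent can compute all of these at time $t$.

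**Gibbs moves.** The agent holds a distribution $p$ on $\Pi$ and follows a current policy $\pi_t$. It fixes a list of *events* $(t,G)$ in advance. At an event, it redraws the current policy from $p$, conditioned on agreeing with the old one at time $t$ in the state and in all action coordinates outside $G$. At each of its ticks, a real actuator copies its coordinate of $a_t^{\pi_t}$.

**Updates.** Time is divided into blocks, during which $p$ is frozen. Blocks end at events with $G=[m]$ whose latest transition was a restart, so that all policies are in the same state. Put $\ell_t=1-r_t$ and
$$y_t=\ell_t(x_t)\,\mathbf 1\{x_t=x_t^{\pi_t}\},\qquad \kappa_t(\pi,\pi')=\frac{\mathbf 1\{x_t^\pi=x_t^{\pi'}\}}{p(\{\pi'':x_t^{\pi''}=x_t^{\pi}\})}.$$
After block $I$, the agent sets $p(\pi)\propto p(\pi)\exp(-\eta\hat\ell_I(\pi))$, where
$$\hat\ell_I(\pi)=\int_I\kappa_t(\pi,\pi_t)\,y_t\,dt.\tag{5}$$
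It then draws a fresh policy from the new $p$.

**Theorem 1.** *In the model of Section 2, AP-Exp4 with the events, blocks and step size of Appendix A has regret at most*
$$C_m\,\mathcal R\left(\sqrt{\frac{|\mathcal S|\log|\Pi|}{1-\gamma}}+\frac1{1-\gamma}\right).$$

The policies in $\Pi$ may depend on the whole history, and no mixing assumption is placed on their held actions.

## 5 A Matching Lower Bound

**Theorem 2.** *For every MDP in the model of Section 2, if $\Pi$ contains all constant policies, then*
$$\mathrm{Reg}^*\ \ge\ \frac{\mathcal R}{1600\cdot2^m\,\big(1+\log_2(1+mT)\big)} .$$

In particular, consider a single state, where we may take $\gamma=0$, and let $\Pi$ be the constant policies. The two theorems give
$$\frac{\mathcal R}{C_m\log(2+T)}\ \le\ \mathrm{Reg}^*\ \le\ C_m\,\mathcal R\sqrt{\log|\mathcal A|}$$
for all periods, action sets and horizons.

## 6 Consequences

We first consider integer periods. Let $L_G=\operatorname{lcm}(c_i:i\in G)$ and
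$$L^*=\max_{N\in\mathcal N}\ N\min_{G:\,K_{-G}<N}L_G .$$

**Corollary 1.** *For integer periods, $\mathcal R\le\sqrt{L^*T}$, with equality for all sufficiently large $T$. Suppose further that all $K_i=K$ and $c_1\le\dots\le c_m$.*

1. *If the periods are pairwise coprime, then $L^*=\max\{K^mc_1,\ KL\}$.*
2. *If $K^{m-1}\ge c_2\cdots c_m$, then $\mathcal R=\min\{T,\sqrt{K^mc_1T}\}$ for every $T$.*

In part 1, the product $|\mathcal A|L$ is replaced by a maximum. In part 2, the rate is the same as if every actuator ran on the fastest clock.

**Example.** At shorter horizons, the size of $L$ does not predict the rate. Take two binary actuators and $T=n^2$.

| Periods | $L$ | $\mathcal R$ |
|---|---|---|
| $(n,2n)$ | $2n$ | $\Theta(n^{3/2})$ |
| Consecutive Fibonacci numbers, $c_1=n$ | $\Theta(n^2)$ | $O(n^{8/5})$ |
| $(n,n+1)$ | $\Theta(n^2)$ | $\Theta(n^{5/3})$ |

For the second row, the two methods of Section 1 give $n^2$ and $n^{5/3}$.

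For typical real periods, the bottleneck moves to larger groups as the horizon grows.

**Corollary 2.** *Let all $K_i=K$ and $T\ge K^m$, and put*
$$\Phi=\max_{1\le d\le m}\ T\Big(\frac{K^{m-d+1}}{T}\Big)^{d/(3d-1)} .$$
*For almost every $c\in[1,\infty)^m$ and every $\varepsilon>0$, there is $C=C(c,\varepsilon)$ such that $\Phi/C\le\mathcal R\le CT^\varepsilon\Phi$. Writing $T=K^{m+y}$, the $d$-th term of $\Phi$ is largest when $(d-1)(3d-2)\le y\le d(3d+1)$, with no upper limit for $d=m$.*

For two actuators, $\Phi=K\sqrt T$ up to $T=K^6$, and $\Phi=K^{2/5}T^{3/5}$ afterwards.

Finally, for arbitrary periods, define the Diophantine exponent
$$\mu=1+\inf\Big\{w\ge0:\ \inf_{k\in\mathbb Z^m,\ \beta(k)>0}\beta(k)h(k)^w>0\Big\}\in[1,\infty].$$

**Corollary 3.** *Fix the MDP, the periods and a finite class $\Pi$ containing the constant policies. Then*
$$\limsup_{T\to\infty}\frac{\log\mathrm{Reg}^*}{\log T}=\frac{2\mu-1}{3\mu-1},$$
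*where the right side is $2/3$ if $\mu=\infty$.*

If all ratios $c_i/c_j$ are rational, then $\mu=1$. Otherwise $\mu\ge2$ by Dirichlet's theorem. For $m=2$ and an irrational ratio, $\mu$ is the irrationality exponent of $c_1/c_2$.

## 7 Related Work

**Action persistence.** The multi-frequency model is due to Lee et al. [1]. Metelli et al. [7] study a single persistence in batch reinforcement learning. Zhong [8] studies the loss in value caused by holding actions in jump control. Our comparators obey the same clocks as the agent, so our regret measures only the cost of learning.

**Online MDPs.** The setting of known dynamics and adversarial rewards goes back to Even-Dar et al. [9]. Neu et al. [10] treat bandit feedback under mixing assumptions. Adding the held actions to the state destroys uniform mixing, since a policy can keep a held action forever.

**Switching costs and batches.** With unit switching costs, bandit regret is $\tilde\Theta(T^{2/3})$ [3, 6], and Gan [11] determined the logarithmic factor. Our Lemma 4 is the argument of Dekel et al. [6], applied on several intervals. Koren et al. [4, 5] treat metric movement costs. Their conditional resampling within a tree is the closest precursor of our Gibbs moves. Here the costs vary with time and the groups need not be nested. Qiao and Wu [12] study learners whose decision rule can be updated only at given times, whereas our constraint acts on each action coordinate separately.

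**Other borrowed ideas.** Evaluating all policies on shared noise follows Ng and Jordan [13], and sampling the restart flag is Nummelin splitting [14]. Viewing a Gibbs sampler as a product of projections is classical [15]. Lemma 1 is a transference statement of Khintchine type [16], proved by rounding in a reduced basis as in Babai [17]. The code in Appendix B comes from the Gilbert–Varshamov greedy argument.

## 8 Discussion and Conclusion

For known dynamics with restarts and adversarial bandit rewards, one formula gives the dependence of the minimax regret on the frequencies, action-set sizes and horizon, up to the stated factors. The relevant quantities are the beats of groups of actuators. Least common multiples arise from the slowest beats of integer clocks.

We do not claim optimal dependence on $m$, $|\mathcal S|$, $|\Pi|$ or $\gamma$. AP-Exp4 simulates every policy, so it is not computationally efficient for large classes. The lower bound uses time-varying rewards and does not apply to stationary ones. Whether the same rate is attainable with unknown transitions remains open.

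## Appendix A  Proof of Theorem 1

We first show that beats are the only obstruction to frequent near-coincidences.

**Lemma 1.** *Let $G\ne\emptyset$ and $0<\delta\le B$, and suppose that*
$$\delta h(k)+B\beta(k)\ge\min\{1,T\beta(k)\}\quad\text{for all }k\in\mathbb Z^G.\tag{6}$$
*Then there are times $0=t_0<t_1<\dots<t_n<t_{n+1}=T$ such that:*

1. *every gap $t_{j+1}-t_j$ is at most $C_mB$, and every gap except possibly the last is at least $B$;*
2. *for $1\le j\le n$, some interval $[t_j,t_j']$ of length at most $C_m\delta$, whose endpoints are ticks, contains a tick of every actuator in $G$.*

*Proof.* Let $d=|G|$ and $f=(1/c_i)_{i\in G}$. On $\mathbb R^G$, consider the two norms
$$\psi(x)=\delta h(x)+B\beta(x),\qquad \|x\|=\Big(\delta^2\sum_i x_i^2/c_i^2+B^2\beta(x)^2\Big)^{1/2}.$$
The second is Euclidean, and $\|x\|\le\psi(x)\le\sqrt{d+1}\,\|x\|$.

By Hermite's theorem, $\mathbb Z^G$ has a basis $k^1,\dots,k^d$ with $\prod_l\|k^l\|\le H\Delta$. Here $H=(4/3)^{d(d-1)/4}$, and $\Delta$ is the covolume in this Euclidean norm. By Hadamard's inequality, the distance from $k^l$ to the span of the other basis vectors is at least $\Delta/\prod_{j\ne l}\|k^j\|\ge\|k^l\|/H$. Hence, with $C_0=dH\sqrt{d+1}$,
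$$\sum_l|z_l|\,\psi(k^l)\le C_0\,\psi\Big(\sum_lz_lk^l\Big)\quad\text{for all }z\in\mathbb R^d.\tag{7}$$

Fix $t\in[0,T]$. The basis matrix is unimodular, so there is $u\in\mathbb Z^G$ such that each $\langle k^l,u\rangle$ is an integer nearest to $t\langle k^l,f\rangle$. By (6),
$$|\langle k^l,u-tf\rangle|\le\min\{1/2,T\beta(k^l)\}\le\psi(k^l).$$
By (7), it follows that $|\langle x,u-tf\rangle|\le C_0\psi(x)$ for all $x\in\mathbb R^G$. Taking $x=c_ie_i$ and then $x=c_ie_i-c_je_j$ gives
$$|c_iu_i-t|\le2C_0B,\qquad |c_iu_i-c_ju_j|\le2C_0\delta .$$

Apply this with $t=5C_0Bj$ for $1\le j\le T/(5C_0B)$. Let $t_j$ and $t_j'$ be the smallest and largest of the resulting ticks $c_iu_i$. Only the last $t_j$ can be at least $T$, and in that case we discard it. All gaps are at most $9C_0B$, and all but the last are at least $C_0B$. ∎

**The schedule.** If $\mathcal R=T$, Theorem 1 holds for any agent, so assume $\mathcal R<T$. For each level $N$, let $G_N$ attain the minimum in (2). Define $B_N$ and $\delta_N$ by (4) with $R=\mathcal R$, so that $\delta_N\le B_N$.

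For $k\in\mathbb Z^{G_N}$ with $\beta(k)>0$, we have $\rho_N(k)\le\mathcal R<T$. Therefore $B_N\beta(k)\ge1$ or $\delta_Nh(k)\ge\min\{1,T\beta(k)\}$. Condition (6) follows, being trivial when $\beta(k)=0$.

The *level-$N$ events* are the pairs $(t_j,G_N)$, $1\le j\le n$, given by Lemma 1. Their *windows* are the intervals $[t_j,t_j')$. Since $n\le T/B_N$,
$$\sum_j(t_j'-t_j)\le C_m\mathcal R,\qquad N\sum_j(t_{j+1}-t_j)^2\le C_m\mathcal R^2 .\tag{8}$$

The smallest level is $N_0=\min_iK_i$, and necessarily $G_{N_0}=[m]$. A block ends at the level-$N_0$ time $t_j$ if $(t_{j-1},t_j]$ contains a transition and the last such transition is a restart. Blocks are half-open on the right, and the last one ends at $T$. Simultaneous events are processed in a fixed order, except that at a block end only the fresh draw is made. The step size is
$$\eta=\mathcal R^{-1}\sqrt{(1-\gamma)\log|\Pi|/|\mathcal S|}.$$

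For $t<t'$, let $n(t,t')$ be the minimum of $|\mathcal A|$ and of $K_{-G}$ over all events $(u,G)$ with $t<u\le t'$.

**Lemma 2.** *Condition on $\omega$ and on the agent's draws before block $I$, and let $p$ be the distribution used in $I$. Then $\sum_\pi p(\pi)\hat\ell_I(\pi)=\int_Iy_t\,dt$, and*
$$\mathbb E\,\hat\ell_I(\pi)\le\int_I\ell_t(x_t^\pi)\,dt,\qquad
\mathbb E\sum_\pi p(\pi)\hat\ell_I(\pi)^2\le2|\mathcal S|\iint_{t<t'\text{ in }I}n(t,t')\,dt\,dt'.$$

*Proof.* The identity follows from $\sum_\pi p(\pi)\kappa_t(\pi,\pi')=1$.

Work in $L^2(\Pi,p)$, writing kernels of operators with respect to $p$. The transition operator of an event $(u,G)$ is the conditional expectation given $s_u^\pi$ and the coordinates of $a_u^\pi$ outside $G$. It is an orthogonal projection of rank at most $|\mathcal S|K_{-G}$, and it preserves $p$. The block starts with a fresh draw, so $\pi_t\sim p$ throughout $I$.

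If $\kappa_t(\pi,\pi_t)\ne0$, then $y_t\le\ell_t(x_t^\pi)$. Also $\mathbb E\,\kappa_t(\pi,\pi_t)=1$. This proves the first inequality.

For the second, note that $\kappa_t$ is the kernel of the conditional expectation $E_t$ given $x_t^\pi$. This is an orthogonal projection of rank at most $|\mathcal S||\mathcal A|$. For $t<t'$ in $I$, let $Q$ be the chronological product of the projections of the events in $(t,t']$. The pair $(\pi_t,\pi_{t'})$ has law $p(\pi)p(\pi')Q(\pi,\pi')$. Therefore
$$\mathbb E\sum_\pi p(\pi)\kappa_t(\pi,\pi_t)\kappa_{t'}(\pi,\pi_{t'})
=\mathbb E\big[(E_tE_{t'})(\pi_t,\pi_{t'})\big]=\operatorname{tr}(E_{t'}E_tQ).$$
A product of orthogonal projections is a contraction, so its trace is at most its rank. That rank is at most the rank of any factor, and hence at most $|\mathcal S|\,n(t,t')$. Expanding the square in (5) and using $0\le y_t\le1$ completes the proof. ∎

**Lemma 3.** *The real trajectory satisfies $\mathbb E\int_0^T\mathbf 1\{x_t\ne x_t^{\pi_t}\}\,dt\le C_m\mathcal R/(1-\gamma)$.*

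*Proof.* Let $W$ be the union of all windows. It is deterministic, and $|W|\le C_m\mathcal R$ by (8) and $|\mathcal N|\le2^m$.

Suppose that $a_t$ and $a_t^{\pi_t}$ differ in coordinate $i$. Let $\tau\le t$ be the latest tick of $i$, at which they agreed. Then some event $(u,G)$ with $i\in G$ has $u\in(\tau,t]$. The closure of its window contains a tick of $i$, which must be later than $t$. Hence $t\in W$.

Events and block ends leave $s_t^{\pi_t}$ unchanged, and each transition applies the same table to both trajectories. So the states can separate only at a transition that uses an action held during $W$, and they agree again at the next restart. The expected number of such transitions is at most $|W|$ under both time conventions, since windows have integer endpoints in discrete time. After each one, the expected wait for a restart is $1/(1-\gamma)$. The expected disagreement time is thus at most $|W|+|W|/(1-\gamma)$. ∎

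We can now prove the upper bound.

*Proof of Theorem 1.* We first bound the block lengths. By (3) and $\rho_{N_0}(e_1)\le\mathcal R<T$, we have $B_{N_0}\ge c_1\ge1$. So the level-$N_0$ events end blocks independently, each with probability at least $(1-e^{-1})(1-\gamma)$. From any fixed $t$, the expected time to the end of the current block is at most $C_mB_{N_0}/(1-\gamma)$. Integrating over $t$ gives
$$\mathbb E\sum_I|I|^2\le\frac{C_mB_{N_0}T}{1-\gamma}\le\frac{C_m\mathcal R^2}{1-\gamma}.\tag{9}$$

If $n(t,t')=N>1$, then $N\in\mathcal N$. In that case $(t,t']$ contains no level-$N$ event, because $K_{-G_N}<N$. Hence
$$n(t,t')\le1+\sum_{N\in\mathcal N}N\,\mathbf 1\{\text{no level-}N\text{ event lies in }(t,t']\}.$$
The integral of the $N$-th indicator over $0\le t<t'\le T$ is half the sum of the squared level-$N$ gaps. By Lemma 2, (8) and (9), writing $p_I$ for the distribution in block $I$,
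$$\mathbb E\sum_I\sum_\pi p_I(\pi)\hat\ell_I(\pi)^2\le\frac{C_m|\mathcal S|\mathcal R^2}{1-\gamma}.\tag{10}$$

The estimates are nonnegative and the initial distribution is uniform. The standard exponential-weights inequality, which follows from $e^{-z}\le1-z+z^2/2$ for $z\ge0$, therefore gives for every $\pi^*\in\Pi$
$$\sum_I\sum_\pi p_I(\pi)\hat\ell_I(\pi)-\sum_I\hat\ell_I(\pi^*)\le\frac{\log|\Pi|}\eta+\frac\eta2\sum_I\sum_\pi p_I(\pi)\hat\ell_I(\pi)^2 .$$
We also have $\ell_t(x_t)\le y_t+\mathbf 1\{x_t\ne x_t^{\pi_t}\}$. Taking expectations and applying Lemmas 2 and 3 and (10), we obtain
$$\mathbb E\int_0^T\big(\ell_t(x_t)-\ell_t(x_t^{\pi^*})\big)\,dt\le\frac{\log|\Pi|}\eta+\frac{C_m\eta|\mathcal S|\mathcal R^2}{1-\gamma}+\frac{C_m\mathcal R}{1-\gamma}.$$
Substituting $\eta$ proves the theorem. ∎

## Appendix B  Proof of Theorem 2

The ticks divide $[0,T)$ into at most $1+mT$ half-open *slots*, on each of which the joint action is constant. Put $D=1+\log_2(1+mT)$.

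**Lemma 4.** *Let $\mathcal C\subseteq\mathcal A$ have $q\ge2$ elements, whose constant policies belong to $\Pi$, and let $w>0$. Let $J_1,\dots,J_M$ be disjoint intervals of total length $U$, each a union of slots. Suppose that a $c$-persistent path that leaves an element of $\mathcal C$ at a tick $t$ interior to some $J_l$ cannot reach a different element of $\mathcal C$ before $t+w$. Then*
$$\mathrm{Reg}^*\ge\frac1{400D}\min\Big\{U,\ U\sqrt{q/M},\ (qwU^2)^{1/3}\Big\}.$$

*Proof.* Fix an agent with worst-case regret $R$, and set
$$\sigma^2=\frac1{128D},\qquad\epsilon=\min\Big\{\frac14,\ \frac1{32D}\sqrt{\frac q{M+4R/w}}\Big\}.$$

*Rewards.* Number the slots of each $J_l$ as $1,2,\dots$. Let $j^-$ be $j$ with its lowest binary one erased. Independently for each $J_l$, set $V_0=0$ and $V_j=V_{j^-}+\xi_j$, with independent Gaussians $\xi_j$ of mean zero and variance $\sigma^2$.

Each $V_j$ is a sum of at most $D$ increments, so $\Pr(|V_j|>1/4)\le1/8$ by Chebyshev's inequality. Each index lies in at most $D$ of the intervals $(j^-,j]$, since those of equal length are disjoint and all lengths are powers of two.

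For $\chi\in\mathcal C$, environment $\mathbb P_\chi$ gives action $a\in\mathcal C$ in slot $j$ the reward $\frac12+V_j+\epsilon\mathbf 1\{a=\chi\}$, clipped to $[\frac14,1]$. Rewards are zero outside $\mathcal C$ and outside the intervals $J_l$. Environment $\mathbb P_0$ is the same without the bonus $\epsilon$. Rewards do not depend on the state, so we treat the transition noise as part of the agent's random seed.

*Changes.* Within $J_l$, let $z_j$ be the most recent element of $\mathcal C$ played up to and including slot $j$. Put $z_j=\bot$ if there is none, and $z_0=\bot$.

Under $\mathbb P_0$, playing outside $\mathcal C$ during any $J_l$ incurs regret at rate at least $1/4$, and all other play incurs none. So the expected time spent in this way is at most $4R$. Each change of $z_j$ between two elements of $\mathcal C$ uses at least $w$ of this time. Hence the expected total number of changes of $z_j$ under $\mathbb P_0$ is at most $M+4R/w$.

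*Information.* Put $Y_j=V_j+\epsilon\mathbf 1\{z_j=\chi\}$ under $\mathbb P_\chi$, and $Y_j=V_j$ under $\mathbb P_0$. The reward observed in slot $j$ is the same function of $Y_j$ and the action in every environment.

Given the seed and all earlier $Y$'s, the variable $Y_j$ is Gaussian with variance $\sigma^2$. Its mean is $Y_{j^-}$ under $\mathbb P_0$. Under $\mathbb P_\chi$, the mean is shifted by $\epsilon(\mathbf 1\{z_j=\chi\}-\mathbf 1\{z_{j^-}=\chi\})$. The chain rule, applied to the joint law of the seed and all the $Y$'s, gives
$$\frac1q\sum_\chi\mathrm{KL}(\mathbb P_0\Vert\mathbb P_\chi)\le\frac{\epsilon^2}{q\sigma^2}\,\mathbb E_0\,\#\{\text{slots }j:z_j\ne z_{j^-}\}\le\frac{\epsilon^2D\,(M+4R/w)}{q\sigma^2}\le\frac18 .$$

*Regret.* By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. So, on average over $\chi$, the expected fraction of $\bigcup_lJ_l$ spent playing $\chi$ under $\mathbb P_\chi$ is at most $1/q+1/4\le3/4$.

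The instantaneous regret against $\chi$ is never negative. Within the intervals $J_l$, it is at least $\epsilon$ when the action is not $\chi$ and $|V_j|\le1/4$. Hence $R\ge\epsilon U(1/4-1/8)=\epsilon U/8$. There are three cases.

- If $\epsilon=1/4$, then $R\ge U/32$.
- If $\epsilon<1/4$ and $M\ge4R/w$, then $R\ge U\sqrt{q/M}/(256\sqrt2\,D)$.
- Otherwise, $R^{3/2}\ge U\sqrt{qw}/(256\sqrt8\,D)$.

Each case implies the claim. ∎

*Proof of Theorem 2.* Let $N$ attain the maximum in (2), and call a group $G$ *large* if $K_{-G}<N$. Define $B$ and $\delta$ by (4) with $R=\mathcal R$, and put $w=2^{-m-4}\delta$. Since $\mathcal R\le T$, we have $T/B\ge N\ge2$.

*The code.* Start with two actions that differ in every coordinate. Extend them to a maximal set $\mathcal C$ in which, for any two elements, the coordinates where they differ form a large group. For a given action, the number of actions whose set of differing coordinates is not large is at most
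$$\sum_{G:\,K_{-G}\ge N}\frac{|\mathcal A|}{K_{-G}}\le\frac{2^m|\mathcal A|}N .$$
By maximality, $q=|\mathcal C|\ge\max\{2,2^{-m}N\}$.

*The cheap times.* For each large $G$, choose $k\in\mathbb Z^G$ with $\rho_N(k)\ge\mathcal R$, and write $\beta=\beta(k)$ and $h=h(k)$. By (1),
$$\beta\le1/B,\qquad\delta h\le\min\{1,T\beta\}.$$
Let $Z_G=\{t\in[0,T]:\operatorname{dist}(t\beta,\mathbb Z)\le wh\}$. This set consists of at most $T\beta+2\le2T/B$ intervals, of total length at most
$$(T\beta+2)\frac{2wh}{\beta}\le3\cdot2^{-m-3}\,T\le2^{-m-1}T .$$
Suppose every $i\in G$ has a tick $v_i\in[t,t+w]$. Then $\sum_ik_iv_i/c_i$ is an integer within $wh$ of $t\sum_ik_i/c_i$, so $t\in Z_G$.

*The intervals.* Let $Z$ be the union of $Z_G$ over the fewer than $2^m$ large groups. The set $[0,T)\setminus Z$ has length at least $T/2$ and at most $2^{m+1}T/B$ components. Cut $[0,T)$ at every tick that lies in $Z$, and let $J_1,\dots,J_M$ be the pieces that meet $[0,T)\setminus Z$. Each component lies within a single piece, so $U\ge T/2$ and $M\le2^{m+1}T/B$.

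A tick $t$ interior to some $J_l$ is not in $Z$. A path that leaves a codeword at $t$ needs a tick of every member of some large group before it can reach another codeword. It therefore cannot do so by time $t+w$, and Lemma 4 applies. Its three terms satisfy
$$U\ge\frac{\mathcal R}2,\qquad U\sqrt{q/M}\ge\frac{\sqrt{NBT}}{2^{m+3/2}},\qquad(qwU^2)^{1/3}\ge\frac{(N\delta T^2)^{1/3}}{2^{(2m+6)/3}} .$$
By (4), each is at least $2^{-m-2}\mathcal R$, which proves the theorem. ∎

## Appendix C  Proofs of the Corollaries

We record two bounds. A weighted geometric mean of the last two terms of (1), with weights $\frac2{3w+2}$ and $\frac{3w}{3w+2}$, gives for every $w\ge0$
$$\rho_N(k)\le T\left(\frac{(N/T)^{w+1}}{\beta(k)h(k)^w}\right)^{1/(3w+2)}.\tag{11}$$
Since $h(k)\ge1/c_{\max}$ for nonzero integer $k$, we also have
$$\mathcal R\le(|\mathcal A|c_{\max}T^2)^{1/3}.\tag{12}$$

*Proof of Corollary 1.* The numbers $1/c_i$ with $i\in G$ generate the group $L_G^{-1}\mathbb Z$. So the smallest positive beat on $\mathbb Z^G$ is $1/L_G$, and $\rho_N(k)\le\sqrt{NL_GT}$ there. For a fixed $k$ with this beat, the second term in (1) is the smallest once $T$ is large. This proves the first claim.

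If all $K_i=K$, the levels are $K^{m-d+1}$ for $1\le d\le m$, and the groups allowed at that level are those with $|G|\ge d$. Hence
$$L^*\le\max_d\ K^{m-d+1}c_1\cdots c_d,$$
with equality for pairwise coprime periods. The ratios $c_{d+1}/K$ of consecutive terms are nondecreasing, so the maximum occurs at $d=1$ or $d=m$. This gives part 1 and, with $\mathcal R\le T$, the upper bound in part 2. The lower bound in part 2 follows from (3) at level $K^m$. ∎

*Verification of the example.* The first row follows from Corollary 1 and (3). The third follows from (12) and the choice $k=(1,-1)$ at level $N=2$.

For the second row, $\alpha=c_2/c_1$ has partial quotients at most $2$. By the best-approximation property of convergents, $|k_1\alpha+k_2|\ge1/(4|k_1|)$ whenever $k_1\ne0$ and the left side is nonzero. Thus $\beta(k)h(k)\ge1/(4c_1c_2)$ whenever $\beta(k)>0$, the case $k_1=0$ being immediate. Now apply (11) with $w=1$. ∎

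*Proof of Corollary 2.* We use the convergence part of the Khintchine–Groshev theorem. For almost every $c$, every $G$ of size $d$ and every $\varepsilon>0$, there is $b_\varepsilon>0$ with
$$\beta(k)\ge b_\varepsilon\,h(k)^{-(d-1+\varepsilon)}\quad\text{for all }k\in\mathbb Z^G\setminus\{0\}.\tag{13}$$
The inner maximum in (2) is nondecreasing in $G$. So at level $N=K^{m-d+1}$ it suffices to consider $|G|=d$. Put $H=(T/N)^{1/(3d-1)}\ge1$, so that the $d$-th term of $\Phi$ is $TH^{-d}$.

For the upper bound, use (11) and (13) with $w=d-1+\varepsilon$. Since $\frac{w+1}{3w+2}\ge\frac d{3d-1}-\varepsilon$ and $1/T\le N/T\le1$, we get $\rho_N(k)\le CT^{1+\varepsilon}H^{-d}$.

For the lower bound, fix $i_0\in G$. Consider the symmetric convex body in $\mathbb R^G$ defined by $|k_i|\le H$ for $i\ne i_0$ and $\beta(k)\le H^{-(d-1)}$. It is compact and has volume $2^dc_{i_0}\ge2^d$. By Minkowski's theorem, it contains a nonzero integer vector $k$, and this vector has $h(k)\le2dH$.

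By (13) with $\varepsilon=1$ and $H^d\le T$, we have $T\beta(k)\ge b_1(2d)^{-d}$. Substituting these bounds into (1) gives $\rho_N(k)\ge TH^{-d}/C$.

Finally, for $T=K^{m+y}$ the $d$-th term of $\Phi$ is $TK^{-(y+d-1)d/(3d-1)}$. It is at most the $(d+1)$-th term exactly when $y\ge d(3d+1)$, which gives the stated ranges. ∎

*Proof of Corollary 3.* By Theorems 1 and 2, we may replace $\mathrm{Reg}^*$ by $\mathcal R$. Write $g(w)=\frac{2w+1}{3w+2}$, which is increasing in $w$.

For every $w>\mu-1$, (11) gives $\mathcal R=O(T^{g(w)})$. Together with (12), this proves the upper bound.

For the lower bound, level $N_0$ gives $\mathcal R\ge\rho_1(k)$ for every $k\in\mathbb Z^m$ with $\beta(k)>0$. By (3) the exponent is at least $1/2$, which settles the case $\mu=1$ and, in particular, discrete time.

Now let $0<w<\mu-1$. There are integer vectors $k$ with $h=h(k)\to\infty$ and $\beta=\beta(k)=h^{-w'}$, where $w'=w'(k)\ge w$. Take $T=h^2/\beta^3$. Since $\beta\le h$, we have $T\beta\ge1$, and
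$$\rho_1(k)=h/\beta^2=T^{g(w')}\ge T^{g(w)} .$$
Letting $w\uparrow\mu-1$ completes the proof. ∎

## Appendix D  Pseudo-code of Action-Persistent Exp4

**Algorithm 1: AP-Exp4**

**Input:** the dynamics, $c$, $T$, $\Pi$, and the events and step size of Appendix A.

1. Set $p$ uniform on $\Pi$. Start all policies from the observed initial state, and draw the current policy from $p$.
2. At each time $t$, perform whichever of these steps apply, in order.
   - **Transition.** Draw the table and flag conditionally on the observed next state, and advance every policy with this table.
   - **Simulation.** Let every policy update its ticking actuators.
   - **End of block $I$.** Set $p(\pi)\propto p(\pi)e^{-\eta\hat\ell_I(\pi)}$ and draw the current policy from $p$.
   - **Event $(t,G)$, if no block ends at $t$.** Redraw the current policy from $p$, conditioned on its state and its action coordinates outside $G$.
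   - **Tick.** Each ticking real actuator copies its coordinate of $a_t^{\pi_t}$.
3. Throughout each block $I$, observe the reward and accumulate $\hat\ell_I$ by (5).
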